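\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\etal}{\textit{et~al.}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\title{Clustering under Perturbation Stability by Ranking Tree Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Chang, Munagala, Taylor, and Welzl proved that $\alpha$-stable instances of $k$-median, $k$-means, and $k$-center in fixed-dimensional Euclidean space can be solved exactly in time near-linear in the number $n$ of points, for $\alpha\ge 2+\sqrt3$.
We give a short proof that needs no dynamic programming, polyhedral metrics, range searching, parametric search, or coresets.
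Our algorithm never evaluates the cost of a cluster.
It runs Kruskal's algorithm on a spanner, scores the tree edges using their lengths and the sizes of the components they join, and deletes the top $k-1$.
The running time is $O(n\log n)$, independent of $k$, for every $\alpha\ge 2+\sqrt3$ and in every fixed dimension.
\end{abstract}

\section{Introduction}

Center-based clustering asks for $k$ centers that serve a given set of $n$ points as cheaply as possible.
The cost is the sum of the distances from the points to their centers ($k$-median), the sum of the squared distances ($k$-means), or the largest distance ($k$-center).
These problems are NP-hard, but they become tractable when the answer is insensitive to the precise distances.
Following Bilu and Linial~\cite{BL} and Awasthi, Blum, and Sheffet~\cite{ABS}, call an instance \emph{$\alpha$-stable} if its optimal clustering stays optimal however the distances are stretched by factors between $1$ and $\alpha$.

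Agarwal, Chang, Munagala, Taylor, and Welzl~\cite[Theorem~1.1]{ACMTW} showed that for $\alpha\ge2+\sqrt3$ and fixed $d$, stable instances in $\R^d$ can be solved in $\tilde O(n\operatorname{poly}k+f(k))$ time.
Their algorithms compare the costs of candidate clusterings, and much of their proof is spent on computing these costs quickly.
This suggests a question:
\emph{can the optimal clustering of a stable instance be recognized without computing any costs?}

\subsection{Our Results}

We show that it can, and obtain their theorem in a stronger form.

\begin{theorem}\label{T:main}
Fix $d$, and let $\alpha\ge2+\sqrt3$.
Given an $\alpha$-stable instance of $k$-median, $k$-means, or $k$-center on $n$ points in $\R^d$, a deterministic algorithm finds the optimal clustering in $O(n\log n)$ time.
This holds both when centers may be arbitrary points of $\R^d$ and when they must be input points.
\end{theorem}

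As in \cite[Theorems~3.1 and~6.2]{ACMTW}, the output is the optimal partition of the points, and arithmetic on real numbers takes unit time.
The proof has two parts.

\begin{description}
\item[$k$-Median and $k$-Means.]
In Section~\ref{S:sum} we weight each edge chosen by Kruskal's algorithm by its length, or squared length, times the size of the smaller component it joins.
After maxima are propagated up the merge hierarchy, the top $k-1$ edges are exactly those between optimal clusters.
\item[$k$-Center.]
In Section~\ref{S:center} we show that it suffices to stop Kruskal's algorithm at $k$ components.
\end{description}

\begin{remark}\upshape
In \cite{ACMTW}, a dynamic program gives $O(nk^2+n\operatorname{polylog}n)$ time.
It uses a change to a polyhedral metric and a dynamic data structure for each objective; for $k$-median this means range trees and multidimensional parametric search.
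For $d\ge3$ it also needs $\alpha\ge2+\sqrt3+\varepsilon$, and the remaining values of $\alpha$ are handled by building a coreset and trying about $(k!)^k$ of its subsets.
None of these tools is used here.
Apart from Kruskal's algorithm, the only result we import is the textbook construction of a Euclidean spanner.
\end{remark}

\subparagraph*{Techniques.}
The proof rests on one exchange argument (Lemma~\ref{L:exchange}).
If an edge inside a cluster has large weight, then a perturbation makes it very profitable to give that cluster a second center.
If an edge between two other clusters has small weight, then merging them frees a center cheaply.
A stable instance cannot contain both.
The argument needs three different clusters, and the propagation of maxima disposes of the case in which only two are involved.

\subsection{Related Work}

Awasthi \etal~\cite{ABS} introduced the approach of building the single-linkage hierarchy and pruning it by dynamic programming.
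They also showed that simply stopping at $k$ components can fail for stable $k$-median.
Angelidakis, Makarychev, and Makarychev~\cite{AMM} reached $\alpha=2$ in polynomial time with a dynamic program on the minimum spanning tree.
Their result requires stability only under perturbations that are metrics, a weaker hypothesis about which we claim nothing.
Agarwal \etal~\cite{ACMTW} made the spanning-tree approach near-linear.
We reuse, and reprove, the center proximity property of \cite{ABS} and the Apollonian-ball calculation from the appendix of \cite{ACMTW}.

For $k$-center, Balcan, Haghtalab, and White~\cite{BHW} proved that any $2$-approximation is exact on $2$-stable instances, which already gives a simple $O(nk)$ algorithm.
They take centers among the input points and require the perturbed optimum to be unique.
Section~\ref{S:center} adapts their perturbation to the definitions of \cite{ACMTW}.

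The closest relative of our exchange argument is the merge-and-split inequality of Ravichandran and Reyzin~\cite{RR} for stable sum-of-radii clustering, which they use to bound the treewidth in a dynamic program.
The size of the smaller component in a single-linkage merge is the \emph{runt size} of Hartigan and Mohanty~\cite{HM}, and Stuetzle~\cite{Stu} prunes spanning trees by it.
Multiplying a squared distance by a size factor is familiar from Ward's method; see \cite{GRS} for its behavior on well-separated inputs.
We know of no earlier proof that a ranking of this kind solves stable $k$-median or $k$-means exactly.

\section{Definitions and Preliminaries}

\subparagraph*{Clustering.}
Let $X$ be a set of $n$ points in $\R^d$ and let $\delta$ be the Euclidean distance.
Centers are taken from $F=\R^d$ (the \emph{continuous} setting) or from $F=X$ (the \emph{discrete} setting).
We assume $1<k<n$, since the cases $k=1$ and $k=n$ are trivial.

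An \emph{assignment} is a map $\varphi\colon X\to F$ with at most $k$ distinct values, its \emph{centers}.
Its cost is $\sum_{p}\delta(p,\varphi(p))^z$, with $z=1$ for $k$-median and $z=2$ for $k$-means, or $\max_p\delta(p,\varphi(p))$ for $k$-center.
For given centers it is cheapest to send each point to its nearest one, so minimizing over assignments is the same as minimizing over sets of $k$ centers.
An \emph{optimal clustering} is a partition of $X$ into $k$ nonempty parts induced by an optimal set of centers.
We fix one, with \emph{clusters} $X_1,\dots,X_k$, centers $c_1,\dots,c_k$, and cost $\OPT$.
We will show that the algorithm returns this arbitrarily chosen optimal clustering, so its uniqueness follows too.

\subparagraph*{Stability.}
A \emph{perturbation} is any function $\tilde\delta$ on ordered pairs of points with $\delta\le\tilde\delta\le\alpha\delta$.
It need not be symmetric or obey the triangle inequality.%
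\footnote{This is the convention of \cite[Definition~1.1]{ABS} and of \cite{ACMTW}, where the proof of Lemma~4.2 uses an asymmetric perturbation.}
As in \cite{ACMTW}, the instance is \emph{$\alpha$-stable} if every optimal clustering remains optimal, possibly with other centers, when any perturbation replaces $\delta$.
We use only the following consequence.
\begin{equation}
\text{Under every perturbation, some minimum-cost assignment is constant on each cluster.}\tag{S}\label{E:S}
\end{equation}
Stability is preserved when $\alpha$ decreases, so from now on $\alpha=2+\sqrt3$.
Then
\[
\alpha^2+1=4\alpha,\qquad \alpha^2-1=2\sqrt3\,\alpha,\qquad \alpha+1=\sqrt3\,(\alpha-1).
\]

\subparagraph*{Spanners.}
Give an edge $e=pq$ the length $|e|=\delta(p,q)$.
A graph on $X$ is a \emph{$t$-spanner} if any two points $p,q\in X$ are joined by a path of length at most $t\,\delta(p,q)$.
For fixed $d$ and fixed $t>1$, a $t$-spanner with $O(n)$ edges can be built deterministically in $O(n\log n)$ time~\cite{CK,NS}.
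Throughout, $G$ is such a spanner with $t=1.05$.

\subparagraph*{Center proximity.}
Until Section~\ref{S:center} the objective is $k$-median or $k$-means.
Write $\cost(Y,x)=\sum_{p\in Y}\delta(p,x)^z$.
By optimality, $c_i$ minimizes $\cost(X_i,\cdot)$ over $F$.
Also, under $\delta$ or any perturbation, a minimum-cost assignment has $k$ distinct centers: otherwise we could lower its cost by sending a point that is not a center to itself.
In particular, the $c_i$ are distinct.

The next lemma is a version of \cite[Fact~2.2]{ABS}.
Because the definition of stability allows ties, strictness needs a separate argument.

\begin{lemma}\label{L:proximity}
If $p\in X_i$ and $j\ne i$, then $\alpha\,\delta(p,c_i)\le\delta(p,c_j)$.
The inequality is strict if $c_i\notin X$.
\end{lemma}

\begin{proof}
Multiply all distances by $\alpha$, except that of the ordered pair $(p,c_j)$, and take the minimum-cost assignment given by \eqref{E:S}.
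For $h\ne i$, all distances from $X_h$ are scaled equally, so we may assume that it sends $X_h$ to $c_h$.
Since it has $k$ distinct centers, it does not send $X_i$ to $c_j$.
It therefore avoids the exceptional pair and costs at least $\alpha^z\OPT$.
On the other hand, sending $p$ to $c_j$ and every other point to its original center costs
\[
\alpha^z\OPT-\bigl(\alpha\,\delta(p,c_i)\bigr)^z+\delta(p,c_j)^z .
\]
The inequality follows.

If equality holds, the second assignment also has minimum cost, so $c_i$ minimizes $\cost(X_i\setminus\{p\},\cdot)$ as well as $\cost(X_i,\cdot)$.
If moreover $c_i\notin X$, then $F=\R^d$ and both functions are differentiable at $c_i$, with zero gradient.
But their difference $\delta(p,\cdot)^z$ has nonzero gradient at $c_i\ne p$, a contradiction.
\end{proof}

\begin{lemma}\label{L:separation}
Let $i\ne j$ and $D=\delta(c_i,c_j)$.
For all $p,p'\in X_i$ and $q\in X_j$,
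\[
\textup{(a)}\ \ \delta(p,c_i)\le \frac{D}{\alpha-1};\qquad
\textup{(b)}\ \ \delta(p,q)\ge \frac{D}{\sqrt3};\qquad
\textup{(c)}\ \ \delta(p,p')<\frac{D}{\sqrt3}\ \text{ if } c_i\notin X.
\]
\end{lemma}

\begin{proof}
Part (a) follows from $\alpha\,\delta(p,c_i)\le\delta(p,c_j)\le\delta(p,c_i)+D$.
Squaring the inequality of Lemma~\ref{L:proximity} and completing the square turns it into $\delta(p,o_i)\le\rho$, where
\[
o_i=c_i+\frac{c_i-c_j}{\alpha^2-1},\qquad \rho=\frac{\alpha D}{\alpha^2-1}=\frac{D}{2\sqrt3}.
\]
Exchanging $i$ and $j$ gives a point $o_j$ with $\delta(q,o_j)\le\rho$.
Since $\delta(o_i,o_j)=D(\alpha^2+1)/(\alpha^2-1)=4\rho$, we get $\delta(p,q)\ge2\rho$, which is (b).
If $c_i\notin X$, then $X_i$ lies in the open ball of radius $\rho$ about $o_i$, which gives (c).
\end{proof}

\subparagraph*{Medoids.}
A \emph{medoid} of a nonempty set $A\subseteq X$ is a point of $A$ that minimizes $\cost(A,\cdot)$ over $A$.
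Medoids are admissible centers in both settings.
The following bound is folklore for $z=2$ and goes back to Fekete and Meijer~\cite{FM} for $z=1$.

\begin{lemma}\label{L:medoid}
If $u$ is a medoid of $A$, then $\cost(A,u)\le2^{z/2}\cost(A,x)$ for every $x\in\R^d$.
\end{lemma}

\begin{proof}
We may assume that $x=0\notin A$.
Draw $P$ and $P'$ independently from $A$, choosing $p$ with probability proportional to $\|p\|^{z-2}$.
Then $\mathbb E\|P-P'\|^2=2\,\mathbb E\|P\|^2-2\|\mathbb EP\|^2\le2\,\mathbb E\|P\|^2$.
Hence some value $a\in A$ of $P'$ satisfies
\[
\sum_{p\in A}\|p\|^{z-2}\,\|p-a\|^2\le2\cost(A,0).
\]
For $z=2$ this proves the claim.
For $z=1$, the Cauchy--Schwarz inequality gives
$\cost(A,a)^2\le\bigl(\sum_p\|p\|\bigr)\bigl(\sum_p\|p-a\|^2/\|p\|\bigr)\le2\cost(A,0)^2$.
\end{proof}

\section{\texorpdfstring{\boldmath $k$-Median and $k$-Means}{k-Median and k-Means}: Ranking the Tree Edges}
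\label{S:sum}

We prove the exchange inequality in Section~\ref{SS:exchange}, and then describe and analyze the algorithm in Section~\ref{SS:algorithm}.
Together they give the following.

\begin{theorem}\label{T:sum}
For fixed $d$, the optimal clustering of a $(2+\sqrt3)$-stable $k$-median or $k$-means instance in $\R^d$, continuous or discrete, can be found in $O(n\log n)$ time.
\end{theorem}

\subsection{Splitting and Merging}
\label{SS:exchange}

\begin{lemma}\label{L:exchange}
Suppose a cluster $X_\ell$ is partitioned into sets $A$ and $B$ of at least $m\ge1$ points each, with $\delta(a,b)\ge g>0$ for all $a\in A$ and $b\in B$.
If $i,j,\ell$ are distinct, $p\in X_i$, and $q\in X_j$, then
\[
m\,(tg)^z<|X_i|\,\delta(p,q)^z .
\]
\end{lemma}

\begin{proof}
Let $u$ and $v$ be medoids of $A$ and $B$, and consider the perturbation
\[
\tilde\delta(y,x)=
\begin{cases}
\alpha\,\delta(y,x)&\text{if $y\in A$ and $x\ne u$, or if $y\in B$ and $x\ne v$,}\\
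\delta(y,x)&\text{otherwise.}
\end{cases}
\]
Let $M$ be the cost of sending $A$ to $u$, $B$ to $v$, and each other cluster $X_h$ to $c_h$.
This uses one center too many.
We compare two ways of saving a center under $\tilde\delta$.

\smallskip\noindent\emph{Keeping $X_\ell$ whole.}
Put $\gamma=\alpha^z-2^{z/2}$.
By Lemma~\ref{L:medoid}, moving $A$ from $u$ to a center $x\ne u$ adds
\[
\alpha^z\cost(A,x)-\cost(A,u)\ge\gamma\cost(A,x)
\]
to the cost, and likewise for $B$ and $v$.
Now send all of $X_\ell$ to a single center $x$.
If $x=u$, the increase is at least $\gamma\cost(B,u)\ge\gamma mg^z$, and the case $x=v$ is symmetric.
Otherwise the increase is at least $\gamma\cost(X_\ell,x)\ge\gamma mg^z/z$, because there are $m$ disjoint pairs $(a,b)\in A\times B$ and each has $\delta(a,x)^z+\delta(b,x)^z\ge g^z/z$.
No other cluster can do better than its original center.
So every assignment that is constant on each cluster costs at least $M+\gamma mg^z/z$.

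\smallskip\noindent\emph{Merging $X_i$ into $X_j$.}
Instead, keep $u$ and $v$ and move $X_i$ from $c_i$ to $c_j$.
Put $D=\delta(c_i,c_j)$ and $L=\delta(p,q)$, so that $D\le\sqrt3L$ by Lemma~\ref{L:separation}(b).
A point of $X_i$ at distance $r$ from $c_i$ pays at most $(r+D)^z-r^z$ more than before.
For $z=1$ this is $D\le\sqrt3L$.
For $z=2$, Lemma~\ref{L:separation}(a) gives
\[
D^2+2rD\le\frac{\alpha+1}{\alpha-1}\,D^2=\sqrt3D^2\le3\sqrt3L^2 .
\]
So this assignment costs at most $M+3^{z-1/2}|X_i|L^z$.

\smallskip
By \eqref{E:S}, the first bound cannot exceed the second.
That is, $\kappa_z\,mg^z\le|X_i|L^z$, where
\[
\kappa_1=\frac{\alpha-\sqrt2}{\sqrt3}>1.33>t
\qquad\text{and}\qquad
\kappa_2=\frac{\alpha^2-2}{6\sqrt3}>1.14>t^2 .\qedhere
\]
\end{proof}

\subsection{Cutting the Spanning Tree}
\label{SS:algorithm}

\subparagraph*{Algorithm.}
Kruskal's algorithm starts from singleton components, examines the edges in order of nondecreasing length, and adds each edge that joins two different components.
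We attach one number to each component.

\begin{enumerate}
\item Build the spanner $G$, and give each singleton component the score $0$.
\item Run Kruskal's algorithm on $G$.
When an edge $e$ joins components $A$ and $A'$, define its \emph{weight} and its \emph{score} by
\[
w(e)=\min\{|A|,|A'|\}\cdot|e|^z,\qquad s(e)=\max\{w(e),\,s(A),\,s(A')\},
\]
and give the new component the score $s(A\cup A')=s(e)$.
\item Rank the edges of the resulting tree by score, placing later edges higher in case of a tie.
Delete the $k-1$ highest-ranked edges and return the components that remain.
\end{enumerate}
Thus $s(e)$ is the largest weight of a tree edge in the component that $e$ creates.
Since $G$ has $O(n)$ edges and each score takes constant time, the algorithm runs in $O(n\log n)$ time.

\subparagraph*{Analysis.}
We first check that the clusters appear in the merge hierarchy.

\begin{lemma}\label{L:component}
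Each cluster $X_i$ is a component at some moment during Kruskal's algorithm on $G$.
\end{lemma}

\begin{proof}
Let $D=\min_{j\ne i}\delta(c_i,c_j)$ and $\lambda=D/\sqrt3$.
By Lemma~\ref{L:separation}(b), every edge leaving $X_i$ has length at least $\lambda$.
So it suffices to connect the points of $X_i$ by edges of $G$ shorter than $\lambda$.

If $c_i\in X$, then by Lemma~\ref{L:separation}(a) each point of $X_i$ has a path to $c_i$ of length at most $tD/(\alpha-1)<\lambda$.
If $c_i\notin X$, then by Lemma~\ref{L:separation}(c) any two points of $X_i$ are joined by a path of length less than $t\lambda$.
This path stays in $X_i$, since leaving and returning would take length at least $2\lambda$.
By Lemma~\ref{L:separation}(c) again, each of its edges is shorter than $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sum}]
By Lemma~\ref{L:component}, each cluster spans a subtree, so exactly $k-1$ tree edges join different clusters.
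The lemma also shows that a tree edge within a cluster merges two subsets of that cluster, and that a tree edge between $X_i$ and $X_j$ merges a superset of $X_i$ with a superset of $X_j$.
Let $e$ be a tree edge within a cluster $X_\ell$, and let $f$ be a tree edge between different clusters $X_i$ and $X_j$, with $|X_i|\le|X_j|$.
We must show that $f$ ranks above $e$.

If $\ell\in\{i,j\}$, then $f$ is added after $e$, and the component it creates contains the one created by $e$.
Hence $s(f)\ge s(e)$, and $f$ wins a tie.

Otherwise $i,j,\ell$ are distinct.
We have $s(e)=w(e')$ for some tree edge $e'$ within $X_\ell$.
Say $e'$ joins components $A,A'\subseteq X_\ell$ with $m=|A|\le|A'|$, so that $B=X_\ell\setminus A$ also has at least $m$ points.
No edge of $G$ shorter than $e'$ leaves $A$, because $A$ is still a component after all such edges have been examined.
As $G$ is a $t$-spanner, all distances between $A$ and $B$ are at least $g=|e'|/t$.
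Lemma~\ref{L:exchange} now gives
\[
s(e)=m\,|e'|^z<|X_i|\,|f|^z\le w(f)\le s(f).\qedhere
\]
\end{proof}

\section{\texorpdfstring{\boldmath $k$-Center}{k-Center}: Plain Single Linkage}
\label{S:center}

For $k$-center the sizes of the components play no role.
Let $r=\OPT$, which is positive because $k<n$.
As before, stability forbids a cheap merge.

\begin{lemma}\label{L:center}
For every $x\in F$ and all $i\ne j$, some point of $X_i\cup X_j$ is at distance at least $\alpha r$ from $x$.
\end{lemma}

\begin{proof}
By optimality, some cluster $X_\ell$ fits in no ball of radius less than $r$ centered in $F$.
Suppose the lemma fails for $x$, $i$, and $j$.
Send $X_i\cup X_j$ to $x$ and each other cluster $X_h$ to $c_h$.
This uses at most $k-1$ centers and sends all of $X_\ell$ to one center $y$.
Choose $a\in X_\ell$ with $\delta(a,y)\ge r$, and send $a$ to itself instead.
The resulting assignment $\varphi$ costs less than $\alpha r$.

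Multiply all distances by $\alpha$ except those of the ordered pairs $(p,\varphi(p))$.
The cost of $\varphi$ is unchanged.
Now consider any assignment that sends all of $X_\ell$ to one center $y'$.
If $y'=y$, then $a$ pays at least $\alpha r$.
If $y'\ne y$, then every $p\in X_\ell$ pays $\alpha\,\delta(p,y')$ (trivially so when $p=a=y'$), and again some point pays at least $\alpha r$.
This contradicts \eqref{E:S}.
\end{proof}

\subparagraph*{Algorithm.}
Build $G$, run Kruskal's algorithm on it until $k$ components remain, and return them.

\begin{theorem}\label{T:center}
For fixed $d$, this algorithm finds the optimal clustering of a $(2+\sqrt3)$-stable $k$-center instance in $\R^d$, continuous or discrete, in $O(n\log n)$ time.
\end{theorem}

\begin{proof}
Put $\lambda=r$ in the discrete setting and $\lambda=2r$ in the continuous setting.
Let $p\in X_i$ and $q\in X_j$ with $i\ne j$, and note that every cluster has diameter at most $2r$.
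In the discrete setting, Lemma~\ref{L:center} with $x=p$ gives $\delta(p,q)+2r\ge\alpha r$.
In the continuous setting, taking $x$ to be the midpoint of $pq$ gives $\delta(p,q)/2+2r\ge\alpha r$.
In both cases $\delta(p,q)\ge\sqrt3\lambda>t\lambda$.

On the other hand, each cluster lies within distance $\lambda$ of a single input point: its center in the discrete setting, and any of its points in the continuous setting.
So its points are connected by edges of $G$ of length at most $t\lambda$.
Once Kruskal's algorithm has examined exactly the edges of length at most $t\lambda$, its components are therefore the $k$ clusters.
The running time is that of building $G$ and sorting its edges.
\end{proof}

Theorems~\ref{T:sum} and~\ref{T:center} together prove Theorem~\ref{T:main}.

\begin{thebibliography}{99}\small

\bibitem{ACMTW}
P.~K. Agarwal, H.-C. Chang, K.~Munagala, E.~Taylor, and E.~Welzl.
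Clustering under perturbation stability in near-linear time.
arXiv:2009.14358, 2020.

\bibitem{AMM}
H.~Angelidakis, K.~Makarychev, and Y.~Makarychev.
Algorithms for stable and perturbation-resilient problems.
In \emph{Proc.\ 49th ACM Symposium on Theory of Computing}, pages 438--451, 2017.

\bibitem{ABS}
P.~Awasthi, A.~Blum, and O.~Sheffet.
Center-based clustering under perturbation stability.
\emph{Information Processing Letters}, 112:49--54, 2012.

\bibitem{BHW}
M.-F. Balcan, N.~Haghtalab, and C.~White.
$k$-center clustering under perturbation resilience.
arXiv:1505.03924. Preliminary version in \emph{Proc.\ ICALP}, 2016.

\bibitem{BL}
Y.~Bilu and N.~Linial.
Are stable instances easy?
\emph{Combinatorics, Probability and Computing}, 21:643--660, 2012.

\bibitem{CK}
P.~B. Callahan and S.~R. Kosaraju.
Faster algorithms for some geometric graph problems in higher dimensions.
In \emph{Proc.\ 4th ACM-SIAM Symposium on Discrete Algorithms}, pages 291--300, 1993.

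\bibitem{FM}
S.~P. Fekete and H.~Meijer.
On minimum stars and maximum matchings.
\emph{Discrete \& Computational Geometry}, 23:389--407, 2000.

\bibitem{GRS}
A.~Gro{\ss}wendt, H.~R\"oglin, and M.~Schmidt.
Analysis of Ward's method.
arXiv:1907.05094, 2019.

\bibitem{HM}
J.~A. Hartigan and S.~Mohanty.
The runt test for multimodality.
\emph{Journal of Classification}, 9:63--70, 1992.

\bibitem{NS}
G.~Narasimhan and M.~Smid.
\emph{Geometric Spanner Networks}.
Cambridge University Press, 2007.

\bibitem{RR}
S.~Ravichandran and L.~Reyzin.
Exact sum-of-radii clustering under any constant stability.
arXiv:2611.03547, 2026.

\bibitem{Stu}
W.~Stuetzle.
Estimating the cluster tree of a density by analyzing the minimal spanning tree of a sample.
\emph{Journal of Classification}, 20:25--47, 2003.

\end{thebibliography}

\end{document}
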